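\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{Spectral Bounds for Matrix Contractions:\\ Replacing Eigenvalue Separation by Conditioning and Defect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a matrix contraction with distinct eigenvalues in the open unit disk. Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert bounded $\|f(A)\|$ by $\max_{\sigma(A)}|f|$ times a constant that blows up when two eigenvalues approach each other. We show that if the spectral projections of $A$ have norm at most $K$ and $I-A^*A$ has rank $d$, then the constant can be taken to be $2e\,dK\log(8K\log 5K)$, whatever the size of $A$ and the separation of its eigenvalues. The order $dK\log K$ is optimal for all $d\ge1$ and $K\ge2$, and the coefficient $2e$ is optimal for every $d$ as $K\to\infty$. We also give a constant that tends to $1$ as $K\to1$ for fixed $d$, and a version, with a larger absolute coefficient, that allows Jordan blocks.
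\end{abstract}

\section{Introduction}

\subsection{Motivation}
Von Neumann's inequality controls a polynomial in a contraction by the values of the polynomial on the whole unit disk $\D$. For a normal matrix, the values on the spectrum are enough. Crouzeix's conjecture concerns a set between these two: it says that the values on the numerical range suffice, up to a factor $2$. It was proved in 2026 by Jin \cite{Jin} and by Lorist and Schwenninger \cite{LS}, and its matrix-valued form is proved in \cite{OAI}. These results do not say when the spectrum alone can be used.

Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ and distinct eigenvalues $z_1,\dots,z_n\in\D$. Write $\gamma(A)$ for the best constant in
\begin{equation}\label{eq:basic}
\|f(A)\|\le\gamma(A)\max_{z\in\sigma(A)}|f(z)|\quad\text{for all }f\in H^\infty,
\end{equation}
and $\eta(A)$ for the infimum of $\|X\|\|X^{-1}\|$ over all eigenvector matrices $X$ of $A$. Then $\gamma(A)\le\eta(A)$. The \emph{separation constant} of $A$ is
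\[
\delta_A=\min_j\delta_j,\qquad \delta_j=\prod_{k\ne j}\rho(z_j,z_k),\qquad \rho(z,w)=\left|\frac{z-w}{1-\bar wz}\right|.
\]
Using Earl's interpolation theorem \cite{E}, Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert \cite[Theorem 2.2]{B} proved that
\begin{equation}\label{eq:earl}
\gamma(A)\le M(\delta_A),\qquad M(\delta)=\Big(1/\delta+\sqrt{1/\delta^2-1}\Big)^2 .
\end{equation}
Any other bound for the constant of interpolation can be put in place of $M(\delta)$. For small $\delta$, Petermichl, Treil and Wick \cite{PTW} give the better bound $2e\delta^{-1}(1+2\log\delta^{-1})$, and Wulan and Xu \cite{WX} have recently lowered the coefficient $2e$ to $e$.

All of these bounds become infinite as two eigenvalues merge, even when the eigenvectors stay orthogonal. A quantity that does take the eigenvectors into account is the largest \emph{eigenvalue condition number}
\[
K(A)=\max_j\|P_j\|,
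\]
where $P_j$ is the spectral projection for $z_j$. Clearly $K(A)\le\gamma(A)$, so a bound on $K(A)$ is necessary in \eqref{eq:basic}. It is also a weaker assumption than separation, because $K(A)\le1/\delta_A$; see \cite[Section 2.1]{B}. The argument given there, together with an inequality of Smith \cite{Sm}, yields $\eta(A)\le nK(A)-n+2$, which grows with $n$.

Treil \cite{T89,T97} proved that uniformly minimal systems of invariant subspaces of a completely non-unitary contraction with finite defects are Riesz bases of their span. This extends the theorems of Carleson and Vasyunin for defect one. In our setting, it says that $\eta(A)$ is bounded by some function of $K(A)$ and of the \emph{defect}
\[
d(A)=\rank(I-A^*A).
\]
The proof in \cite{T97} uses Carleson contours, and its statement leaves the function unspecified. In a related similarity theorem, which assumes linear growth of the resolvent, Kupin \cite{Ku} replaced finiteness of the defect by finiteness of
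\[
\tau(A)=\sup_{z\in\D}\tr\big(I-b_z(A)^*b_z(A)\big),\qquad b_z(w)=\frac{w-z}{1-\bar zw}.
\]
One always has $\tau(A)\le d(A)$.

\subsection{Main Results}
We determine how $\gamma(A)$ and $\eta(A)$ can grow with $K=K(A)$ and the defect. In Section~\ref{sec:upper} we prove Theorem~\ref{thm:main}, whose principal assertion is
\begin{equation}\label{eq:intro}
K\le\gamma(A)\le\eta(A)\le 2e\,\tau(A)\,K\log(8K\log5K).
\end{equation}
Neither $n$ nor $\delta_A$ appears. The theorem also gives a constant that tends to $1$ as $K\to1$ with the defect fixed. Its last part is a bound in terms of $K$ and $\delta_A$, which makes the theorem stronger than \eqref{eq:earl} for every matrix with $n\ge2$. That part follows quickly from a Gram matrix estimate of Wulan and Xu, and we claim no priority for it. The new ingredient behind \eqref{eq:intro} is a trace-norm inequality, Lemma~\ref{lem:trace}. When averaged over the disk, it limits how densely well-conditioned eigenvalues can be packed.

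In Section~\ref{sec:ex} we build examples from compressions of the shift. Let $\M_d(K)$ be the supremum of $\gamma(A)$ over contractions as above, of all sizes, with $d(A)\le d$ and $K(A)\le K$. Theorem~\ref{thm:sharp} shows that $\M_d(K)$ is comparable to $dK\log K$ for all $d\ge1$ and $K\ge2$, and that
\[
\M_d(K)=2e\,dK\big(\log K+O(\log\log K)\big)\qquad(K\to\infty),
\]
uniformly in $d$. Near $K=1$ we prove only that $\M_d(K)-1=O(d(K-1)^{1/4})$ when $d^4(K-1)$ is small, and we do not know if this is sharp.

\begin{question}
Is $\M_d(K)-1=O\big(\sqrt{d(K-1)}\big)$ when $d(K-1)\le1$?
\end{question}

In Section~\ref{sec:blocks} we drop the assumption that the eigenvalues are distinct. Theorem~\ref{thm:blocks} extends \eqref{eq:intro}, up to an absolute factor, to every decomposition into invariant subspaces. For matrices, this gives Treil's theorem with a constant of optimal order. A technical construction is deferred to the appendix, Section~\ref{sec:app}.

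\section{Pointwise Bounds via Eigenvalue Condition Numbers}\label{sec:upper}

From now on, a \emph{contraction} is an operator of norm at most $1$ on a finite-dimensional Hilbert space, with spectrum in $\D$. The identity
\[
I-b_z(A)^*b_z(A)=(1-|z|^2)(I-zA^*)^{-1}(I-A^*A)(I-\bar zA)^{-1}
\]
shows that $b_z(A)$ is a contraction of defect $d(A)$, and hence that $\tau(A)\le d(A)$. Both $d$ and $\tau$ are unchanged when $A$ is replaced by $A^*$ or by $b_z(A)$. Neither increases when $A$ is restricted to an invariant subspace, since $I-b_z(A)^*b_z(A)$ is then replaced by its compression. We write
\[
q(z,w)=1-\rho(z,w)^2=\frac{(1-|z|^2)(1-|w|^2)}{|1-\bar wz|^2},\qquad q_{jk}=q(z_j,z_k).
\]

\begin{theorem}\label{thm:main}
Let $A$ be an $n\times n$ contraction with distinct eigenvalues in $\D$, and put $K=K(A)$ and $d=d(A)$. Then $\|f(A)\|\le\eta(A)\max_{\sigma(A)}|f|$ for all $f\in H^\infty$, and:
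\begin{enumerate}
\item[(a)] $\eta(A)\le2e\,\tau(A)K\log(8K\log5K)\le 2e\,dK\log(8K\log5K)$;
\item[(b)] $\eta(A)\le K\big(1+23d(1-K^{-2})^{1/4}\big)$, provided that $23d(1-K^{-2})^{1/4}\le1$;
\item[(c)] $\eta(A)\le K(1+1/a)\,\delta_A^{-2a}$ for every $a>0$.
\end{enumerate}
\end{theorem}

Part (b) gives a counterpart of \cite[Corollary 2.3]{B} in which the eigenvalues may be arbitrarily close.

\begin{corollary}
If $A$ is as in Theorem~\ref{thm:main} and $1-K^{-2}\le(24d)^{-4}$, then $\|f(A)\|\le2\max_{\sigma(A)}|f|$ for all $f\in H^\infty$.
\end{corollary}

\begin{remark}
Let $n\ge2$ and $L=\log(1/\delta_A)$, so that $K\le e^L$. With $a=1/(2L)$, the bound in (c) is $eK(1+2L)$, which is at most the constant of Wulan and Xu. To compare with \eqref{eq:earl}, write $e^L=\cosh s$ with $s>0$, so that $M(\delta_A)=e^{2s}$, and take $1+1/a=e^s$. The bound in (c) is then at most $\exp(s+L\coth(s/2))$. This is strictly less than $e^{2s}$ because $\log\cosh s<s\tanh(s/2)$. Indeed, with $t=\tanh(s/2)$, the derivative of the right side minus the left side is $(1-t^2)\big(s/2-t/(1+t^2)\big)>0$.
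\end{remark}

We start with a standard reduction; compare \cite[Theorem 3.1]{T97}. Let $x_j$ and $y_j$ be unit eigenvectors of $A$ and $A^*$ for $z_j$ and $\bar z_j$, chosen so that $y_j^*x_j>0$. Then $P_j=\|P_j\|x_jy_j^*$. If $X$ has columns $x_j$, then $X^{-1}$ has rows $\|P_j\|y_j^*$. Thus, with $G=G(A)=X^*X$,
\begin{equation}\label{eq:reduce}
\eta(A)\le K\,\|G(A)\|^{1/2}\|G(A^*)\|^{1/2}.
\end{equation}
Since $A$ and $A^*$ have the same $K$, $d$, $\tau$ and separation constant, it is enough to estimate $\|G\|$.

\subsection{Bounds via Determinants}

\begin{lemma}\label{lem:det}
Let $W\ge0$ be a diagonal matrix such that $\Gamma=W^{1/2}GW^{1/2}$ has norm less than $1$, and let $Y=\Gamma(I-\Gamma)^{-1}$. Fix $j$, and put $v=W^{1/2}Ge_j$ and $Q=\diag(q_{j1},\dots,q_{jn})$. Then
\[
1+v^*(I-\Gamma)^{-1}v\le\det\big(I+Q^{1/2}YQ^{1/2}\big)\le\prod_{k=1}^n(1+q_{jk}Y_{kk}).
\]
The first inequality is an equality if $d(A)=1$. If $W=sI$ with $s>0$, the left side equals $Y_{jj}/s$.
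\end{lemma}

\begin{proof}
Let $T=b_{z_j}(A)$ and $B=\diag(b_{z_j}(z_k))_k$. Then $TX=XB$, so
\begin{equation}\label{eq:stein}
G-B^*GB=X^*(I-T^*T)X.
\end{equation}
As $Tx_j=0$, the positive semidefinite matrix $I-T^*T$ fixes $x_j$. Hence $I-T^*T\ge x_jx_j^*$, with equality if $d(A)=1$. Therefore $\Gamma-B^*\Gamma B\ge vv^*$, and
\[
\det(I-\Gamma+vv^*)\le\det(I-B^*\Gamma B)=\det(I-\Gamma BB^*)=\det(I-\Gamma+\Gamma Q).
\]
Division by $\det(I-\Gamma)$ gives the first inequality and its equality case. The second is Hadamard's inequality. If $W=sI$, then $v=s^{-1/2}\Gamma e_j$ and $\Gamma_{jj}=s$, so the left side is $s^{-1}\big(\Gamma+\Gamma^2(I-\Gamma)^{-1}\big)_{jj}=Y_{jj}/s$.
\end{proof}

For Szeg\H{o} kernels, the next lemma is contained in \cite[Lemmas 3.1 and 3.2]{WX}, where it is derived from the Dobrushin--Scott--Sokal criterion. Lemma~\ref{lem:det}, which we need again later, gives a direct proof.

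\begin{lemma}\label{lem:gram}
For every $a>0$, we have $\|G\|\le a^{-1}\max_j\prod_{k}(1+aq_{jk})$. In particular,
\begin{equation}\label{eq:e}
\|G\|\le e\max_j\sum_kq_{jk}.
\end{equation}
\end{lemma}

\begin{proof}
Take $W=sI$. The function $s\mapsto\max_kY_{kk}$ is continuous on $(0,1/\|G\|)$, with limits $0$ and $\infty$ at the endpoints. Choose $s$ and $j$ with $Y_{jj}=\max_kY_{kk}=a$. Lemma~\ref{lem:det} gives $a\|G\|<a/s\le\prod_k(1+aq_{jk})$. For \eqref{eq:e}, use $1+x\le e^x$ and take $1/a=\max_j\sum_kq_{jk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We have $q_{jj}=1$, and $1+aq_{jk}\le e^{aq_{jk}}\le\rho(z_j,z_k)^{-2a}$ for $k\ne j$. Now apply Lemma~\ref{lem:gram} and \eqref{eq:reduce}.
\end{proof}

\subsection{Bounds via Traces}

By \eqref{eq:reduce} and \eqref{eq:e}, part (a) of Theorem~\ref{thm:main} follows from the next result.

\begin{theorem}\label{thm:pack}
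If $A$ is as in Theorem~\ref{thm:main}, then
\[
\sum_{k=1}^nq(z,z_k)\le2\tau(A)\log(8K\log5K)\quad\text{for all }z\in\D.
\]
\end{theorem}

The proof compares singular values with eigenvalues. We state the comparison for general invariant subspaces, for use in Section~\ref{sec:blocks}.

\begin{lemma}\label{lem:trace}
Let $T$ be an invertible contraction with singular values $e^{-s_i}$. Suppose that the space is a direct sum of $T$-invariant subspaces $H_j$ whose associated projections $P_j$ have norm at most $K$. Put $\ell_j=-\log|\det(T|_{H_j})|$. Let $\psi_j=\sinh\ell_j$ if $\dim H_j=1$, and $\psi_j=\ell_je^{\ell_j}$ otherwise. Then
\begin{equation}\label{eq:sinh}
\sum_is_i=\sum_j\ell_j,\qquad\sum_i\sinh s_i\le K\sum_j\psi_j.
\end{equation}
Moreover, for every $c\ge\sqrt e$,
\begin{equation}\label{eq:linear}
\sum_j\ell_j\le\Big(\log c-\frac12\Big)\tr(I-T^*T)+\frac{2K}{c}\sum_j\psi_j.
\end{equation}
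\end{lemma}

\begin{proof}
Both sides of the equality in \eqref{eq:sinh} are $-\log|\det T|$. Let $D=(I-T^*T)^{1/2}$ and $D_*=(I-TT^*)^{1/2}$. If $T=U\Sigma V^*$ is a singular value decomposition, then $DT^{-1}D_*=V(\Sigma^{-1}-\Sigma)U^*$. So the trace norm of $DT^{-1}D_*$ is $2\sum_i\sinh s_i$.

Let $E_j$ and $E_j'$ be the orthogonal projections onto $H_j$ and $\ran P_j^*$. Since $P_j=E_jP_jE_j'$,
\[
DT^{-1}D_*=\sum_j(DT^{-1}E_j)\,P_j\,(E_j'D_*).
\]
With $\|\cdot\|_F$ denoting the Frobenius norm, it follows that
\[
2\sum_i\sinh s_i\le K\sum_j\|DT^{-1}E_j\|_F\,\|D_*E_j'\|_F .
\]
Fix $j$. Let $e^{-t_i}$ and $e^{-t_i'}$ be the singular values of $T|_{H_j}$ and $T^*|_{\ran P_j^*}$. These two contractions have conjugate eigenvalues, so $\sum t_i=\sum t_i'=\ell_j$. Computing in orthonormal bases of the two subspaces, we get
\[
\|DT^{-1}E_j\|_F^2=\sum_i(e^{2t_i}-1)\le2\ell_je^{2\ell_j},\qquad
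\|D_*E_j'\|_F^2=\sum_i(1-e^{-2t_i'})\le2\ell_j .
\]
If $\dim H_j=1$, the product of the two sums is exactly $4\sinh^2\ell_j$. This proves \eqref{eq:sinh}.

For $s\ge0$ we have $2s\le e^{2s}-1$ and $s\le\log c-1+e^s/c$. Using these in turn,
\[
s\le(1-e^{-2s})\Big(s+\frac12\Big)\le(1-e^{-2s})\Big(\log c-\frac12\Big)+\frac2c\sinh s .
\]
Summing over $s=s_i$ and using \eqref{eq:sinh} gives \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
After replacing $A$ by $b_z(A)$, it suffices to estimate $\Lambda=\sum_k(1-|z_k|^2)$. Let $m$ be area measure on $\D$, normalized to have mass $1$. For $\phi\ge0$, the substitution $\zeta=b_w(z)$ and Parseval's formula give
\[
\int_\D\phi(\rho(z,w))\,dm(z)=(1-|w|^2)^2\sum_{\nu\ge0}(\nu+1)^2|w|^{2\nu}\int_0^1\phi(r)\,2r^{2\nu+1}\,dr .
\]
For $\phi(r)=\log(1/r)$, the inner integral is $\frac1{2(\nu+1)^2}$. For $\phi(r)=\sinh\log(1/r)=\frac{1-r^2}{2r}$, it is $\frac2{(2\nu+1)(2\nu+3)}\le\frac2{3(\nu+1)^2}$. Hence the functions $\ell_k(z)=-\log\rho(z,z_k)$ satisfy
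\[
\int_\D\ell_k\,dm=\tfrac12(1-|z_k|^2),\qquad\int_\D\sinh\ell_k\,dm\le\tfrac23(1-|z_k|^2).
\]
For $z\notin\sigma(A)$, apply \eqref{eq:linear} to $T=b_z(A)$ and the eigenspaces of $A$. Integrating in $z$ gives
\[
\frac\Lambda2\le\Big(\log c-\frac12\Big)\tau(A)+\frac{4K}{3c}\Lambda\qquad(c\ge\sqrt e).
\]
Let $u=\Lambda/(2\tau(A))$. If $u<1$, there is nothing to prove. Otherwise take $c=8Ku/3$, which yields
\[
u\le\log(8Ku/3)+\tfrac12\le\log(5Ku).
\]
Since $\log u\le u/e$, this implies $u\le\frac85\log5K$. Substituting this bound into $\log(5Ku)$ gives $u\le\log(8K\log5K)$.
\end{proof}

\subsection{Bounds for Nearly Orthogonal Eigenvectors}

In this subsection, put
\[
\varepsilon=(1-K^{-2})^{1/2},\qquad\mu_0=23d\sqrt\varepsilon,
\]
and assume that $\mu_0\le1$. We may suppose $\varepsilon>0$, since otherwise $G=I$. Sets used as subscripts denote submatrices.

The distance from $x_k$ to the span of the other eigenvectors is $1/\|P_k\|$. So the orthogonal projection of $x_k$ onto that span has norm at most $\varepsilon$. In particular $|G_{kl}|\le\varepsilon$ for $k\ne l$. For any set $N$ of at most $2d$ indices, it follows that
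\begin{equation}\label{eq:rows}
\|G_N-I\|\le2d\varepsilon\le\mu_0,\qquad\sum_{l\in N\setminus\{k\}}|G_{kl}|^2\le\|G_N\|\varepsilon^2\le2\varepsilon^2\quad(k\in N).
\end{equation}

\begin{lemma}\label{lem:far}
Fix $j$. Let $N$ consist of $\min(n,2d)$ indices $k$ for which $q_{jk}$ is largest, and let $F$ be the set of remaining indices. Then $j\in N$ and $\sum_{k\in F}q_{jk}\le5d\varepsilon$.
\end{lemma}

\begin{proof}
We have $j\in N$ because $q_{jj}=1>q_{jk}$ for $k\ne j$. We may assume $F\neq\emptyset$, so $|N|=2d$. Let $T=b_{z_j}(A)$ and $q_0=\min_{k\in N}q_{jk}$. By \eqref{eq:stein}, the vectors
\[
u_k=q_{jk}^{-1/2}(I-T^*T)^{1/2}x_k\qquad(k\in N)
\]
have norm $1$ and satisfy $|u_k^*u_l|\le2|G_{kl}|/q_0$. Their Gram matrix has trace $2d$ and rank at most $d$, so its squared Frobenius norm is at least $4d$ (this is Welch's bound). By \eqref{eq:rows},
\[
2d\le\sum_{k\ne l}|u_k^*u_l|^2\le2d\cdot8\varepsilon^2/q_0^2 .
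\]
Thus $q_{jk}\le q_0\le3\varepsilon$ for $k\in F$.

For $k\in F$, let $\ell_k=-\frac12\log(1-q_{jk})$, and let $\ell=\sum_{k\in F}\ell_k$. Since $\varepsilon\le1/529$, we have $\ell_k\le1.51\varepsilon$, $\sinh\ell_k\le(1+0.4\varepsilon^2)\ell_k$ and $K\le1+0.51\varepsilon^2$. Apply \eqref{eq:sinh} to the restriction of $T$ to the span of $\{x_k:k\in F\}$. At most $d$ of the numbers $s_i$ are nonzero, so
\[
\ell+\frac{\ell^3}{6d^2}\le\sum_i\Big(s_i+\frac{s_i^3}6\Big)\le K\sum_{k\in F}\sinh\ell_k\le(1+\varepsilon^2)\ell .
\]
Hence $\ell\le\sqrt6\,d\varepsilon$, and $\sum_{k\in F}q_{jk}\le2\ell\le5d\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:reduce}, it is enough to show that $h:=\|G\|-1\le\mu_0$. Suppose that $h>\mu_0$. Let $H=G-I$, and for $\mu>h$ let $R=(\mu I-H)^{-1}>0$. The quantity $\mu\max_kR_{kk}$ tends to $\infty$ as $\mu\to h$, and to $1$ as $\mu\to\infty$. So we can fix $\mu>h$ and $j$ with
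\[
R_{jj}=\max_kR_{kk}=2/\mu .
\]
Take $N$ and $F$ from Lemma~\ref{lem:far}. Put $Z=H_{NF}(\mu I-H_F)^{-1}H_{FN}\ge0$, with $Z=0$ if $F$ is empty. The Schur complement formula gives
\[
R_N=(\mu I-H_N-Z)^{-1},\qquad(\mu I-H_F)^{-1}\le R_F .
\]
In particular $Z\le\mu I-H_N\le2\mu I$, by \eqref{eq:rows}.

Apply Lemma~\ref{lem:det} with $W_{kk}=1/(1+\mu)$ for $k\in F$ and $W_{kk}=0$ for $k\in N$. Its left side is $1+Z_{jj}$. We have $Y_{kk}=0$ for $k\in N$, while for $k\in F$,
\[
Y_{kk}\le(1+\mu)R_{kk}-1\le1+2/\mu\le3/\mu_0 .
\]
Since $15d\varepsilon/\mu_0\le1$, Lemma~\ref{lem:far} gives
\[
Z_{jj}\le\exp(15d\varepsilon/\mu_0)-1\le30d\varepsilon/\mu_0 .
\]

Now let $V=H_N+Z$, so that $\mu^2R_N=\mu I+V+VR_NV$. We have $V_{jj}=Z_{jj}$ and
\[
\|R_N\|\le\tr R_N\le4d/\mu,\qquad\|Ve_j\|^2\le2\|H_Ne_j\|^2+2\|Z\|Z_{jj}\le4\varepsilon^2+4\mu Z_{jj}.
\]
Taking the $(j,j)$ entry of the identity for $\mu^2R_N$ and dividing by $\mu$, we obtain
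\[
2\le1+\frac{16d\varepsilon^2}{\mu^2}+\frac{(1+16d)Z_{jj}}\mu\le1+\frac{16d\varepsilon^2+510d^2\varepsilon}{529d^2\varepsilon}<2 .
\]
This contradiction completes the proof.
\end{proof}

\section{Examples of Nearly Extremal Contractions}\label{sec:ex}

Recall that $\M_d(K)$ is the supremum of $\gamma(A)$ over all contractions with distinct eigenvalues, $d(A)\le d$ and $K(A)\le K$.

\begin{theorem}\label{thm:sharp}
For every integer $d\ge1$ and all $1<K_1<K$,
\begin{equation}\label{eq:lower}
\M_d(K)\ge2e\,dK\Big(1-\frac1{K_1}\Big)\log\frac K{K_1}.
\end{equation}
Consequently, $\M_d(K)\ge\frac34dK\log K$ for $K\ge2$, and for $K\ge3$,
\[
\log K-\log\log K-1\le\frac{\M_d(K)}{2e\,dK}\le\log K+\log\log5K+\log8 .
\]
\end{theorem}

The consequences follow from Theorem~\ref{thm:main}(a) and the choices $K_1=\sqrt K$ and $K_1=\log K$. To prove \eqref{eq:lower}, we first treat defect one and then take a tensor product.

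\subsection{Compressions of the Shift}

Let $z_1,\dots,z_n\in\D$ be distinct, let $\Theta=\prod_jb_{z_j}$, and let $g_j(\zeta)=\sqrt{1-|z_j|^2}/(1-\bar z_j\zeta)$. These unit vectors span $\mathcal K_\Theta=H^2\ominus\Theta H^2$. Let $A_\Theta$ be the restriction of the backward shift $S^*$ to $\mathcal K_\Theta$; it is the adjoint of the compressed shift. We have $A_\Theta g_j=\bar z_jg_j$. Also $d(A_\Theta)=1$, because $\|f\|^2-\|S^*f\|^2=|f(0)|^2$. The following lemma is a form of the classical duality formula for the constant of interpolation; compare \cite{SS}.

\begin{lemma}\label{lem:shift}
The spectral projections of $A_\Theta$ have norms $1/\delta_j$. If $G$ is the Gram matrix of $g_1,\dots,g_n$, then
\[
\gamma(A_\Theta)\ge\big\|\big(G_{kl}/\sqrt{\delta_k\delta_l}\big)_{k,l}\big\| .
\]
\end{lemma}

\begin{proof}
The formula $Jf(\zeta)=\Theta(\zeta)\overline{\zeta f(\zeta)}$, for $|\zeta|=1$, defines an antilinear isometry of $\mathcal K_\Theta$ onto itself, and $Jg_j=(\Theta/b_{z_j})g_j$. So $\langle g_k,Jg_j\rangle$ vanishes for $k\ne j$ and has modulus $\delta_j$ for $k=j$. Hence $P_jf=\langle f,Jg_j\rangle g_j/\langle g_j,Jg_j\rangle$. It follows that $\|P_j\|=1/\delta_j$ and
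\[
|\langle P_jJf,f\rangle|=|\langle f,g_j\rangle|^2/\delta_j .
\]
Since $\gamma(A_\Theta)=\max_{|w_j|\le1}\|\sum_jw_jP_j\|$, we get $\gamma(A_\Theta)\ge\sum_j|\langle f,g_j\rangle|^2/\delta_j$ for every unit vector $f\in\mathcal K_\Theta$. The supremum of the right side is the stated norm.
\end{proof}

We apply this to points that are pairwise far apart, but for which all the sums $\sum_kq_{jk}$ are close to a prescribed value. The construction appears in Section~\ref{sec:app}.

\begin{lemma}\label{lem:points}
For $L>0$ and $0<\alpha<1$, there is an infinite sequence $(z_j)$ in $\D$ such that $q_{jk}\le\alpha$ whenever $j\ne k$, and
\[
2L(1-\alpha)\le\sum_{k\ne j}q_{jk}\le2L(1+\alpha)\quad\text{for all }j.
\]
\end{lemma}

\begin{lemma}\label{lem:one}
For $K_0>1$, the supremum of $\gamma(A_\Theta)$ over all $\Theta$ as above with $K(A_\Theta)<K_0$ is at least $2eK_0\log K_0$.
\end{lemma}

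\begin{proof}
Fix $0<L<\log K_0$ and $0<t<1$, and take a sequence from Lemma~\ref{lem:points}. Let $\Theta_n$ and $G_n$ be the Blaschke product and Gram matrix of its first $n$ points. By \eqref{eq:e}, $\lambda:=\sup_n\|G_n\|$ is finite. Put
\[
s=t/\lambda,\qquad Y^{(n)}=sG_n(I-sG_n)^{-1},\qquad\beta=\Big(1+\frac{\alpha t}{1-t}\Big)^{-1}.
\]
Then $\|Y^{(n)}\|\le t/(1-t)$. By the Schur complement formula, $Y^{(n)}_{jj}$ is nondecreasing in $n$. Call its limit $a_j$, and let $a=\inf_ja_j\ge s>0$.

The equality case of Lemma~\ref{lem:det} gives $Y_{jj}^{(n)}/s=\det(I+Q^{1/2}Y^{(n)}Q^{1/2})$. Let $B$ be obtained from $Q^{1/2}Y^{(n)}Q^{1/2}$ by deleting row and column $j$. Then $0\le B\le\frac{\alpha t}{1-t}I$. Using $\log(1+x)\ge x/(1+x)$, we get
\[
\frac{Y^{(n)}_{jj}}s\ge\det(I+B)\ge\exp(\beta\tr B)=\exp\Big(\beta\sum_{k\le n,\ k\ne j}q_{jk}Y_{kk}^{(n)}\Big).
\]
Let $n\to\infty$, using monotone convergence, and take the infimum over $j$. Since $e^x\ge ex$,
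\[
a/s\ge\exp\big(2\beta L(1-\alpha)a\big)\ge2e\beta L(1-\alpha)a .
\]
Thus $\lambda\ge2eLt\beta(1-\alpha)$.

Next, $q\le-\log(1-q)\le q/(1-\alpha)$ for $0\le q\le\alpha$. So the infinite products satisfy
\[
e^{L(1-\alpha)}\le\prod_{k\ne j}\rho(z_j,z_k)^{-1}\le e^{L(1+\alpha)/(1-\alpha)} .
\]
If $\alpha$ is small, the upper bound gives $K(A_{\Theta_n})<K_0$ for all $n$. Apply Lemma~\ref{lem:shift} to $\Theta_n$, keep only the leading $p\times p$ block of the matrix, and let $n\to\infty$. This gives $\sup_n\gamma(A_{\Theta_n})\ge e^{L(1-\alpha)}\|G_p\|$ for every $p$. Hence
\[
\sup_n\gamma(A_{\Theta_n})\ge e^{L(1-\alpha)}\cdot2eLt\beta(1-\alpha).
\]
Finally let $\alpha\to0$, then $t\to1$, and then $L\to\log K_0$.
\end{proof}

\subsection{Contractions of General Defect}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $d=1$, inequality \eqref{eq:lower} follows from Lemma~\ref{lem:one} with $K_0=K$. Let $d\ge2$. Choose orthonormal $u,v\in\C^d$ all of whose entries have modulus $d^{-1/2}$, for instance two columns of the Fourier matrix. Define $\kappa>1$ by $\kappa+1/\kappa=2+d(K_1-1)$, and let
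\[
U=I+(\kappa-1)uu^*+(\kappa^{-1}-1)vv^* .
\]
Then $U>0$, and all diagonal entries of $U$ and $U^{-1}$ equal $K_1$. The basis $\xi_i=U^{1/2}e_i$ therefore has coordinate projections $\pi_i=U^{1/2}e_ie_i^*U^{-1/2}$ of norm $K_1$. The numbers $\omega_i=u_i/v_i$ are unimodular and $\sum_i\omega_i\pi_iv=\kappa u$, so
\[
\Big\|\sum_i\omega_i\pi_i\Big\|\ge\kappa\ge d(K_1-1).
\]

Take $\Theta$ with $K(A_\Theta)<K/K_1$, and choose $|w_j|\le1$ with $\|\sum_jw_jP_j\|=\gamma(A_\Theta)$. The vectors $g_j\otimes\xi_i\in H^2\otimes\C^d$ are linearly independent. On their span, the coordinate projections are $P_j\otimes\pi_i$. These have norm less than $K$, and
\[
\Big\|\sum_{j,i}w_j\omega_i\,P_j\otimes\pi_i\Big\|\ge d(K_1-1)\gamma(A_\Theta).
\]
The norm of a fixed linear combination of coordinate projections depends continuously on the Gram matrix of the basis. Thus all these norms change arbitrarily little if, in $g_j\otimes\xi_i$, we replace $z_j$ by a nearby point $z_{j,i}$. Choose the points $z_{j,i}$ to be distinct.

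Let $A$ be the restriction of $S^*\otimes I$ to the span of the new vectors. It is a contraction with distinct eigenvalues $\bar z_{j,i}$ and $K(A)<K$. Also $d(A)\le d$, since $\|f\|^2-\|Af\|^2=\|f(0)\|^2$. Letting $z_{j,i}\to z_j$, we obtain $\M_d(K)\ge d(K_1-1)\gamma(A_\Theta)$. Lemma~\ref{lem:one} with $K_0=K/K_1$ now gives \eqref{eq:lower}.
\end{proof}

\section{Invariant Subspaces and Multiple Eigenvalues}\label{sec:blocks}

The subspaces in the next theorem may be root subspaces, spectral subspaces of clusters of eigenvalues, or spans of single Jordan chains. Different subspaces may share eigenvalues.

\begin{theorem}\label{thm:blocks}
There is an absolute constant $C$ with the following property. Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ and $\sigma(A)\subset\D$. Suppose that $\C^n$ is a direct sum of nonzero $A$-invariant subspaces $H_j$ whose associated projections $P_j$ have norm at most $K$. Let $X$ be the map $(h_j)\mapsto\sum_jh_j$ from the orthogonal sum $\bigoplus_jH_j$ to $\C^n$. Then $\|X\|\|X^{-1}\|\le C\tau(A)K\log5K$. Consequently,
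\[
\|f(A)\|\le C\tau(A)K\log(5K)\,\max_j\|f(A|_{H_j})\|\quad\text{for all }f\in H^\infty .
\]
\end{theorem}

By Theorem~\ref{thm:sharp}, the order of this constant is optimal for $K\ge2$. We follow Treil \cite{T89,T97} in reducing the problem to scalar inner functions, and we use his embedding theorem \cite[Theorem 1.1 and Section 3.1]{T12}. It states that if the $\Theta_j$ are inner and $P_{\Theta_j}$ is the orthogonal projection of $H^2$ onto $\mathcal K_{\Theta_j}$, then
\begin{equation}\label{eq:treil}
\sum_j\|P_{\Theta_j}f\|^2\le4e\,\|f\|^2\,\sup_{z\in\D}\sum_j\big(1-|\Theta_j(z)|^2\big)\quad\text{for all }f\in H^2 .
\end{equation}
The following lemma takes the place of the Carleson contour argument.

\begin{lemma}\label{lem:blockpack}
In the setting of Theorem~\ref{thm:blocks}, let $\Theta_j$ be the Blaschke product whose zeros are the eigenvalues of $A|_{H_j}$, counted with multiplicity. Then $\sum_j(1-|\Theta_j(z)|^2)\le C_0\tau(A)\log5K$ for all $z\in\D$, where $C_0$ is absolute.
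\end{lemma}

\begin{proof}
After replacing $A$ by $b_z(A)$, it suffices to estimate the sum at $0$. For each $j$ we select a sublist $Z_j$ of the zeros of $\Theta_j$ and put $\Lambda_j=\sum_{w\in Z_j}(1-|w|^2)$. There are two cases.
\begin{enumerate}
\item[(i)] If some zero has modulus at most $3/4$, let $Z_j$ consist of one such zero. Then $\Lambda_j\ge7/16$.
\item[(ii)] Otherwise, list the zeros in any order, and let $Z_j$ be the longest initial segment with $\Lambda_j\le1$. Then either $\Lambda_j>9/16$, or $Z_j$ is the whole list and $\Lambda_j\ge1-|\Theta_j(0)|^2$.
\end{enumerate}
In both cases $1-|\Theta_j(0)|^2\le\frac{16}7\Lambda_j$. By Schur triangularization, $H_j$ contains an $A$-invariant subspace $H_j^0$ on which the list of eigenvalues is $Z_j$.

For $|z|\le1/2$, put $\ell_j(z)=-\sum_{w\in Z_j}\log\rho(z,w)$. On this disk,
\[
\tfrac13(1-|w|^2)\le q(z,w)\le3(1-|w|^2),
\]
so $\ell_j(z)\ge\Lambda_j/6$. We claim that the mean of $\ell_je^{\ell_j}$ over this disk is at most $C_1\Lambda_j$, for an absolute constant $C_1\ge1$. In case (i), $\ell_je^{\ell_j}=\rho^{-1}\log(1/\rho)$ with $\rho=\rho(z,w)\ge|z-w|/2$. Its mean is bounded independently of $w$, and $\Lambda_j\ge7/16$. In case (ii), each $\rho=\rho(z,w)$ is at least $2/5$. Since $\log(1/\rho)\le(1-\rho^2)/(2\rho^2)$, we get $\ell_j(z)\le10\Lambda_j\le10$. This proves the claim.

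For $z\notin\sigma(A)$, apply \eqref{eq:linear} to the restriction of $b_z(A)$ to the sum of the spaces $H_j^0$. The projections are restrictions of the $P_j$, and $\psi_j\le\ell_je^{\ell_j}$ in every dimension. Averaging over $|z|\le1/2$, with $\Lambda=\sum_j\Lambda_j$, gives
\[
\Lambda/6\le\tau(A)\log c+2KC_1\Lambda/c .
\]
The choice $c=24C_1K$ yields $\Lambda\le12\tau(A)\log(24C_1K)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Define $V:\C^n\to H^2\otimes\C^n$ by
\[
(Vx)(\zeta)=(I-A^*A)^{1/2}(I-\zeta A)^{-1}x .
\]
This is an isometry, because $\|Vx\|^2=\sum_{k\ge0}(\|A^kx\|^2-\|A^{k+1}x\|^2)=\|x\|^2$. If $x\in H_j$, then by Cramer's rule each coordinate of $Vx$ has the form $p(\zeta)/\prod_w(1-w\zeta)$, where $w$ runs over the zeros of $\Theta_j$ and $\deg p<\dim H_j$. Such functions lie in $\mathcal K_{\widetilde\Theta_j}$, where $\widetilde\Theta_j(\zeta)=\overline{\Theta_j(\bar\zeta)}$.

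Hence the orthogonal projection $E_j$ onto $H_j$ satisfies $\|E_jx\|\le\|(P_{\widetilde\Theta_j}\otimes I)Vx\|$ for all $x\in\C^n$. Applying \eqref{eq:treil} to each coordinate and using Lemma~\ref{lem:blockpack}, we obtain
\[
\|X^*x\|^2=\sum_j\|E_jx\|^2\le4eC_0\tau(A)\log(5K)\|x\|^2 .
\]
The same argument for $A^*$ gives the same bound for $\sum_j\|E_j'x\|^2$, where $E_j'$ is the orthogonal projection onto $\ran P_j^*$. Since
\[
\|X^{-1}x\|^2=\sum_j\|P_jE_j'x\|^2\le K^2\sum_j\|E_j'x\|^2,
\]
the first assertion holds with $C=4eC_0$. The second follows from $f(A)=X\big(\bigoplus_jf(A|_{H_j})\big)X^{-1}$.
\end{proof}

\section{Appendix}\label{sec:app}

The construction below places points above a Cantor set that loses a small fixed proportion of its length at each step. Nested sets of this kind are also used in \cite[Section 3.3]{WX}, following an idea of Os\k{e}kowski, to show that the constant $e$ in the Carleson embedding theorem is sharp.

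\begin{proof}[Proof of Lemma~\ref{lem:points}]
By conformal invariance we may work in the upper half-plane, where $q(z,w)=4\operatorname{Im}z\operatorname{Im}w/|z-\bar w|^2$. Let $m\ge2$ be an integer and $p$ a positive multiple of $m$, and put
\[
r=1-\frac1m,\qquad y=\frac L{2\pi(m-1)} .
\]
Generation $0$ consists of $[0,1]$. To form the next generation, cut each interval into $p$ equal parts and discard every $m$th part. To each interval $I$ of each generation, with center $c_I$, attach the point $z_I=c_I+iy|I|$.

Fix $I$. After a translation and a dilation, $I=[-\frac12,\frac12]$ and $z_I=iy$. The intervals of its generation then have length $1$ and integer centers; call their union $E$. We estimate $q(z_I,z_J)$ for $J\neq I$ in three groups.

\emph{The same generation.} Here $q(z_I,z_J)\le4y^2/c_J^2$, so these terms add up to at most $14y^2$.

\emph{Earlier generations.} If $J$ is $\nu$ generations earlier, then
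\[
q(z_I,z_J)\le\frac{4y^2p^\nu}{c_J^2+y^2p^{2\nu}} .
\]
The centers of such intervals are at least $p^\nu$ apart. At most two of them satisfy $|c_J|<p^\nu$, and each contributes at most $4p^{-\nu}$. The others contribute at most $14y^2p^{-\nu}$ in total. So all earlier generations together contribute at most $(8+14y^2)/(p-1)$.

\emph{Later generations.} If $J$ is $\nu$ generations later, then
\[
q(z_I,z_J)=\frac{4y^2|J|}{c_J^2+y^2(1+p^{-\nu})^2}\le\frac4p .
\]
Divide each unit interval of $E$ into consecutive blocks of length $m/p$. In every block, the intervals $J$ of this generation occupy exactly the proportion $r^\nu$ of the length. The derivative of $\log(x^2+y^2)$ in $x$ is at most $1/y$ in modulus. Therefore, as $p\to\infty$ with $m$ fixed, the sum over this generation is
\[
(1+o(1))\,r^\nu\int_E\frac{4y^2}{x^2+y^2}\,dx,
\]
uniformly in $\nu\ge1$ and $I$. Since $[-\frac12,\frac12]\subset E$, the integral lies between $4\pi y-16y^2$ and $4\pi y$. Also $4\pi y\sum_{\nu\ge1}r^\nu=2L$. So the later generations together contribute between $(1-o(1))\,2L(1-4y/\pi)$ and $(1+o(1))\,2L$.

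All these estimates are uniform in $I$. Taking first $m$ large, so that $y$ is small, and then $p$ large gives both conclusions of the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B} K. Bickel, P. Gorkin, A. Greenbaum, T. Ransford, F. Schwenninger and E. Wegert, Crouzeix's conjecture and related problems, \emph{Comput. Methods Funct. Theory} 20 (2020), 701--728.

\bibitem{E} J. P. Earl, On the interpolation of bounded sequences by bounded functions, \emph{J. London Math. Soc.} (2) 2 (1970), 544--548.

\bibitem{Jin} S. Jin, The numerical range is a 2-spectral set, Preprints.org, manuscript 202607.1919 (2026).

\bibitem{Ku} S. Kupin, Linear resolvent growth test for similarity of a weak contraction to a normal operator, \emph{Ark. Mat.} 39 (2001), 95--119.

\bibitem{LS} E. Lorist and F. Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841.

\bibitem{OAI} OpenAI, A direct proof of the complete Crouzeix inequality, preprint, September 2026.

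\bibitem{PTW} S. Petermichl, S. Treil and B. D. Wick, Carleson potentials and the reproducing kernel thesis for embedding theorems, \emph{Illinois J. Math.} 51 (2007), 1249--1263.

\bibitem{SS} H. S. Shapiro and A. L. Shields, On some interpolation problems for analytic functions, \emph{Amer. J. Math.} 83 (1961), 513--532.

\bibitem{Sm} R. A. Smith, The condition numbers of the matrix eigenvalue problem, \emph{Numer. Math.} 10 (1967), 232--240.

\bibitem{T89} S. Treil, Hankel operators, embedding theorems and bases of co-invariant subspaces of the multiple shift operator, \emph{Algebra i Analiz} 1 (1989), no.~6, 200--234.

\bibitem{T97} S. Treil, Unconditional bases of invariant subspaces of a contraction with finite defects, \emph{Indiana Univ. Math. J.} 46 (1997); arXiv:math/9601211.

\bibitem{T12} S. Treil, A remark on the reproducing kernel thesis for Hankel operators, arXiv:1201.0063.

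\bibitem{WX} H. Wulan and W. Xu, Sharp constants in the Carleson embedding theorem and the optimal bound $e$ in Uchiyama's lemma, arXiv:2612.44361.

\end{thebibliography}
\end{document}
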